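\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\thmref}[1]{Theorem~\ref{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}

\title{A short proof of the non-uniform\\ Littlewood-Offord inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n=v_1\varepsilon_1+\cdots+v_n\varepsilon_n$, where the $v_i$ are non-zero vectors in the unit ball of $\RR^d$ and the $\varepsilon_i$ are independent uniform signs. Dzindzalieta and Ju\v skevi\v cius found the sharp upper bound for $\PP(S_n=x)$ in terms of $n$ and the length of $x$. Their proof, like the later one of Luh and Xiang, reduces the problem to the real line, where it rests on Milner's theorem on intersecting antichains. We prove the bound, for every norm, by one short induction that uses only convexity and Pascal's rule.
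\end{abstract}

\section{Introduction}

Throughout, $\varepsilon_1,\ldots,\varepsilon_n$ are independent random signs with $\PP(\varepsilon_i=\pm1)=\frac12$, and $\|\cdot\|$ is any norm on $\RR^d$. The \emph{weights} $v_1,\ldots,v_n\in\RR^d$ always satisfy $0<\|v_i\|\leq 1$. We write
\[
R_n=\varepsilon_1+\cdots+\varepsilon_n,\qquad S_n=v_1\varepsilon_1+\cdots+v_n\varepsilon_n,
\]
empty sums being zero.

The Littlewood-Offord problem \cite{LO} concerns the concentration of $S_n$. For a single point, the work of Erd\H{o}s \cite{E} on the line and of Kleitman \cite{K} in higher dimensions gives the following uniform bound.

\begin{theorem}\label{uniform}
For non-zero weights and every $x\in\RR^d$,
\[
\PP(S_n=x)\leq \binom{n}{\lfloor n/2\rfloor}\Big/2^n .
\]
\end{theorem}

Dzindzalieta, Ju\v skevi\v cius and \v Sileikis \cite[Lemma 3.3]{DJS} determined how this bound improves on the line as $x$ moves away from the origin. They showed that the solutions of $S_n=x$ correspond to an antichain of sets with large pairwise intersections, and applied Milner's theorem \cite{M} on such families. Dzindzalieta and Ju\v skevi\v cius \cite{DJ} passed from the line to Euclidean space by a rotation, a conditioning argument and \thmref{uniform}. Luh and Xiang \cite{LX} simplified this passage and extended it to all norms: they project along a dual vector of $x$, perturbed (as suggested by Kulikov) so that no weight vanishes. Both papers rely on the one-dimensional result, and so on Milner's theorem.

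The purpose of this note is to give a self-contained proof of the inequality of \cite{DJ}, in the general form of \cite{LX}.

\begin{theorem}\label{main}
For any norm on $\RR^d$, any weights with $0<\|v_i\|\leq1$ and every $x\in\RR^d$,
\[
\PP(S_n=x)\leq \PP\big(R_n\in\{k,k+1\}\big)=\binom{n}{\lceil\frac{n+k}{2}\rceil}\Big/2^n,
\qquad\text{where } k=\lceil\|x\|\rceil .
\]
\end{theorem}

Exactly one number $\ell\in\{k,k+1\}$ has the parity of $n$, so the bound equals $\PP(R_n=\ell)$. This is the form used in \cite{DJ}, where it is noted that for $x\neq0$ the weights $v_i=x/\ell$ give equality.

The idea is to measure length in the norm whose unit ball is the convex hull of the vectors $\pm v_i$. In that norm one of the steps $\pm v_i$ takes $x$ a full unit further from the origin, while the opposite step brings it at most one unit closer. Removing that weight gives Pascal's rule. The proof needs no reduction to the line and no extremal set theory. It does not use \thmref{uniform}, which comes out as a consequence.

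The closest earlier argument is the induction in \cite[Section 2]{DJS}. There the authors rescale real weights so that the largest equals $1$ and condition on its sign, and our change of norm is a vector version of their rescaling. Their induction for point probabilities \cite[Lemma 2.2]{DJS} uses Erd\H{o}s's bound at $k=1$ and is not sharp when $n+k$ is odd. For $n=2$ and $k=1$, for instance, it gives $\frac12$ instead of $\frac14$. We obtain the sharp bound by running the recursion down to $k=0$, where symmetry closes it.

The same choice of a weight also handles uniform distributions on arithmetic progressions. These are the subject of a conjecture in \cite{DJ}, which we discuss in Section~\ref{open}.

\begin{theorem}\label{ap}
Let $m\geq2$, let $U_1,\ldots,U_n$ be independent and uniform on $\{-m+1,-m+3,\ldots,m-1\}$, and let $T_n$ be their sum. For any norm on $\RR^d$, any weights with $0<\|v_i\|\leq1$ and every $x\in\RR^d$,
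\[
\PP(v_1U_1+\cdots+v_nU_n=x)\leq\PP\big(T_n\in\{k,k+1\}\big),
\qquad\text{where } k=\lceil\|x\|\rceil .
\]
\end{theorem}

\section{Proofs}

\begin{proof}[Proof of \thmref{main}]
For $k\in\mathbb{Z}$ put $p_n(k)=\PP(R_n\in\{k,k+1\})$. We show by induction on $n$, for all finite-dimensional normed spaces at once, that for every integer $k\geq-1$
\begin{equation}\label{claim}
\|x\|>k-1\quad\Longrightarrow\quad \PP(S_n=x)\leq p_n(k).
\end{equation}
By symmetry $p_n(-1)=p_n(0)$, so the cases $k=-1$ and $k=0$ are the same statement, and we may assume $k\geq0$. If $n=0$, then either $k=0$ and $p_0(k)=1$, or $x\neq0$ and $\PP(S_0=x)=0$.

Let $n\geq1$. We may assume that $x$ lies in the span of the weights, as otherwise $\PP(S_n=x)=0$. On this span, replace the norm by the one whose unit ball is
\[
K=\operatorname{conv}\{\pm v_1,\ldots,\pm v_n\}.
\]
The hypotheses still hold: the weights lie in $K$, and $\|x\|$ has not decreased, because $K$ is contained in the old unit ball.

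Write $x=\|x\|u$ with $\|u\|=1$ (for $x=0$ take $u=v_1/\|v_1\|$). Since $u$ is a convex combination of the vectors $\pm v_i$ and the function $y\mapsto\|x+y\|$ is convex, one of these vectors $v$ satisfies
\begin{equation}\label{step}
\|x+v\|\geq\|x+u\|=\|x\|+1 .
\end{equation}
Reordering the weights and changing their signs does not affect the law of $S_n$, so we may take $v=v_n$. Then $\|x+v_n\|>k$, while $\|x-v_n\|>k-2$ by the triangle inequality. The induction hypothesis, with $k+1$ and $k-1$ in place of $k$, gives
\begin{align*}
\PP(S_n=x)&=\tfrac12\PP(S_{n-1}=x+v_n)+\tfrac12\PP(S_{n-1}=x-v_n)\\
&\leq\tfrac12p_{n-1}(k+1)+\tfrac12p_{n-1}(k-1)=p_n(k),
\end{align*}
where both equalities come from conditioning on $\varepsilon_n$. This proves \eqref{claim}, and $k=\lceil\|x\|\rceil$ gives the theorem.
\end{proof}

\noindent\textbf{Remark.} The case $k=0$ of \eqref{claim} is \thmref{uniform}. The assumption $v_i\neq0$ was used only to find the unit vector $u$ when $x=0$.

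\medskip
The proof of the main theorem is complete. The extension to progressions needs, in addition, the unimodality of $T_n$.

\begin{proof}[Proof of \thmref{ap}]
For $k\in\mathbb{Z}$ put $q_n(k)=\PP(T_n\in\{k,k+1\})$. Then
\begin{equation}\label{shape}
q_n(k)=q_n(-k-1)\qquad\text{and}\qquad q_n(0)\geq q_n(1)\geq q_n(2)\geq\cdots .
\end{equation}
The first relation is symmetry. The second says that $\PP(T_n=k)-\PP(T_n=k+2)\geq0$ for $k\geq0$, which is clear for $n=0$. For $n\geq1$ this difference telescopes to
\[
\tfrac1m\big(\PP(T_{n-1}=|k-m+1|)-\PP(T_{n-1}=k+m+1)\big).
\]
This is non-negative by induction, since $|k-m+1|\leq k+m+1$ and the two numbers have the same parity.

We now prove the theorem by induction on $n$, the case $n=0$ being as before. For $n\geq1$, change the norm as in the previous proof. This can only increase $k=\lceil\|x\|\rceil$, so by \eqref{shape} it suffices to prove the bound in the new norm. Arrange again that \eqref{step} holds with $v=v_n$, which forces $\|v_n\|=1$. For every integer $j$ we have
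\[
\|x+jv_n\|\geq\big|\,\|x\|+j\,\big|,
\]
by \eqref{step} and convexity in $j$ if $j\geq0$, and by the triangle inequality if $j<0$. As $k-1<\|x\|\leq k$, the integer $k_j=\lceil\|x+jv_n\|\rceil$ is therefore at least $|k+j|$, and \eqref{shape} gives $q_{n-1}(k_j)\leq q_{n-1}(k+j)$. Summing over the $m$ values $j$ of $-U_n$ and using the induction hypothesis, we obtain
\begin{align*}
\PP\Big(\sum_{i=1}^{n}v_iU_i=x\Big)
&=\frac1m\sum_j\PP\Big(\sum_{i=1}^{n-1}v_iU_i=x+jv_n\Big)\\
&\leq\frac1m\sum_j q_{n-1}(k+j)=q_n(k).\qedhere
\end{align*}
\end{proof}

\section{Open questions and conjectures}\label{open}

The arXiv version of \cite{DJ} ends with one question and two conjectures. Conjecture~2, the extension to all norms, is the theorem of Luh and Xiang \cite{LX} that we have reproved above.

Conjecture~1 concerns the setting of \thmref{ap} with the Euclidean norm and $x\neq 0$. Put $r=\lfloor\|x\|_2\rfloor$. If $m$ or $r$ is even, the conjectured bound equals $q_n(r)$, so it follows from \thmref{ap} and \eqref{shape}. If both are odd, the conjectured bound is $\PP(T_n=r)$, which vanishes because $T_n$ is even. In this case the statement needs a parity correction, as the example $n=d=1$, $m=3$, $v_1=\frac12$, $x=1$ shows. \thmref{ap} provides one, and it is sharp for every $x\neq0$: take $v_i=x/\ell$, where $\ell\in\{k,k+1\}$ has the parity of $n(m-1)$.

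The question in \cite{DJ} asks for an inverse theorem describing the weights for which $\PP(S_n=x)$ is large. We do not address it here. A first step might be the following.

\medskip
\noindent\textbf{Question.} For which weights and which points $x$ does equality hold in \thmref{main}?

\begin{thebibliography}{9}

\bibitem{LO} J.~E. Littlewood and A.~C. Offord, On the number of real roots of a random algebraic equation.~III, \emph{Rec. Math. [Mat. Sbornik] N.S.} 12(54) (1943), 277--286.

\bibitem{E} P.~Erd\H{o}s, On a lemma of Littlewood and Offord, \emph{Bull. Amer. Math. Soc.} 51 (1945), 898--902.

\bibitem{K} D.~J. Kleitman, On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors, \emph{Advances in Math.} 5 (1970), 155--157.

\bibitem{DJS} D.~Dzindzalieta, T.~Ju\v skevi\v cius and M.~\v Sileikis, Optimal probability inequalities for random walks related to problems in extremal combinatorics, \emph{SIAM J. Discrete Math.} 26 (2012), 828--837. Numbering as in arXiv:1111.6332.

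\bibitem{M} E.~C. Milner, A combinatorial theorem on systems of sets, \emph{J. London Math. Soc.} 43 (1968), 204--206.

\bibitem{DJ} D.~Dzindzalieta and T.~Ju\v skevi\v cius, A non-uniform Littlewood-Offord inequality, \emph{Discrete Math.} 343 (2020), no.~7, 111891; arXiv:1910.10041.

\bibitem{LX} K.~Luh and D.~Xiang, A nonuniform Littlewood-Offord inequality for all norms, arXiv:2008.12341 (2020).

\end{thebibliography}

\end{document}
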